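# A Note on the Price of Double Robustness in the Logistic Partially Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased machine learning for the logistic partially linear model uses one feature of the exposure distribution, its conditional mean among controls, in place of its conditional density. We ask what this simplification costs, and whether other features would cost less.

We first find the minimax rate when the conditional mean is known and the nonparametric component is known up to a given error. The rate is $n^{-1/2}$ if and only if the exposure has a particular exponential moment. Under polynomial tails, debiasing gains only a logarithmic factor.

We then show that logistically weighted means restore the parametric rate, and we determine the best efficiency that any $k$ features of the exposure distribution among controls can guarantee. It is given by a Zolotarev number and tends to one geometrically in $k$. An explicit doubly robust estimator attains it with $k$ blackbox regressions of the exposure. Both lower bounds hold for all estimators.

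## 1 Introduction

Suppose we observe $n$ independent copies of a binary outcome $Y$, a real exposure $A$ and covariates $X$, with
$$P(Y=1\mid A,X)=\operatorname{expit}\{\beta_0A+r_0(X)\}.\tag{1}$$
The target is the log odds ratio $\beta_0$. Write $F_x$ for the law of $A$ given $Y=0$ and $X=x$, and $m_0(x)$ for its mean.

Chen (2007) and Tchetgen Tchetgen et al. (2010) constructed doubly robust estimators from working models for $r_0$ and the whole law $F_x$. Such estimators can be locally efficient. Tan (2019) showed that the mean is enough for double robustness, through the equation
$$\frac1n\sum_{i=1}^n\hat\phi(X_i)\big\{Y_ie^{-\beta A_i-\hat r(X_i)}-(1-Y_i)\big\}\{A_i-\hat m(X_i)\}=0,\tag{2}$$
where $\hat\phi$ is a weight. Liu (2020) carried (2) over to sparse regression and blackbox learners. The full version of that note (Liu et al., 2021) assumes a bounded exposure. Dukes et al. (2021) and Bonvini et al. (2024) refined inference based on the same moment.

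Remark 2 of Liu (2020) gives a reason to prefer $m_0$ to the nuisance used by debiased LASSO: the latter involves weights that depend on $r_0$, whereas $m_0$ is a feature of $F_x$ alone. The same note tunes $\hat\phi$ to improve efficiency, and Tan (2019) observed that such tuning generally falls short of the efficiency bound unless $A$ is binary. This suggests a question. *If we learn only a few features of $F_x$, chosen without reference to $r_0$, how well can we estimate $\beta_0$?*

For the conditional mean, the loss can be in the rate of convergence. Theorem 1 gives the minimax rate for an arbitrary lower tail of $\beta_0A$ with finite variance. For example, let the exposure be roughly exponential among controls, with an odds ratio per standard deviation below $1/e$. Then exact knowledge of $m_0$, together with knowledge of $r_0$ to within $n^{-1/2}\log n$, is not enough for root-$n$ estimation.

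For general features, Theorems 2 and 3 give the exact worst-case efficiency $e_k$ of the best $k$ features, and an estimator that attains it. If the baseline odds $e^{r_0(x)}$ lie in a known hundredfold range and the range of the exposure is unrestricted, then
$$e_1=33\%,\qquad e_2=93\%,\qquad e_4=99.96\%.$$
The estimator keeps the product rate condition and needs neither density estimation nor numerical integration.

Our lower bounds use the structure-agnostic formulation of Balakrishnan et al. (2023), in which only the accuracy of the nuisance estimates is known. Jin and Syrgkanis (2025) and Gu et al. (2026) obtained sharp rates in related formulations. Those results concern the remainder added to a root-$n$ term. Ours concern the leading term and its dependence on the choice of nuisance. Theorem 1 is analogous to the irregular identification that Khan and Tamer (2010) found for inverse probability weighting.

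The approximation theory we use is known. Moussa (2020) showed that Zolotarev numbers give the best relative error in separating the Cauchy kernel, and Druskin et al. (2009) applied Zolotarev approximation to resolvents. We add the observation that the efficient scores of (1) form a family of resolvents, together with a matching statistical bound over nonlinear features.

## 2 Some preliminary derivation

Call the triple $(\beta,r,F)=(\beta_0,r_0(x),F_x)$ a *stratum*. Within it, $(Y,A)$ has law
$$P_{\beta,r,F}(y,da)=q\,e^{y(\beta a+r)}F(da),$$
where $q=P(Y=0\mid X=x)$ is the normalizing constant. We assume that $A$ has finite variance.

Put $p_r(a)=\operatorname{expit}(\beta a+r)$, and for functions $u,u'$ define
$$\psi_u=\{Ye^{-\beta A-r}-(1-Y)\}u(A),\qquad \langle u,u'\rangle_r=\int \frac{uu'}{p_r}\,dF .$$
Summing over $y$ gives
$$E_{\beta,r',F'}\,\psi_u=q'(e^{r'-r}-1)\int u\,dF',\qquad E_{\beta,r,F}\,\psi_u\psi_{u'}=q\langle u,u'\rangle_r .\tag{3}$$

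Let $H$ be the Hilbert space of functions with $\int u\,dF=0$ and $\|u\|_r<\infty$. As a set it does not depend on $r$. The efficient score is $S=\psi_{u_r}$ (Tan, 2019), where
$$u_r(a)=p_r(a)(a-\bar m_r),\qquad \bar m_r=\frac{\int ap_r\,dF}{\int p_r\,dF}.$$
We have $u_r\in H$ and
$$\langle u_r,u\rangle_r=\int au\,dF\quad\text{for all }u\in H.\tag{4}$$
The efficiency bound in (1) is $1/I$, where $I=ES^2$ is averaged over strata. Equation (2) replaces $u_r$ by a multiple of $a-m_0$.

**Remark 1.** This replacement is costly even in the conditional Gaussian example of Liu (2020). Take $F=N(-\beta/2,1)$ and $r=0$. Then $\|a-m_0\|_r^2=1+(1+\beta^2)e^{\beta^2}$. Using $\cosh t\le e^{t^2/2}$, we also have $\|u_r\|_r^2\ge \frac12e^{-\beta^2/8}(1+\beta^2/4)^{-3/2}$. By (4), the efficiency of (2) in this stratum is $\|a-m_0\|_r^{-2}\|u_r\|_r^{-2}$. It is below $50\%$ at $\beta=1$ and below $4\%$ at $\beta=2$.

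Both lower bounds use a mixing argument in the style of Robins and Ritov (1997).

**Proposition 1.** *Given two strata $(\beta,r^\pm,F^\pm)$, let $Q$ be the probability law proportional to $\sum_\pm e^{y(\beta a+r^\pm)}F^\pm(da)$. Consider the laws $P$ that satisfy (1), have $X$ uniform on $[0,1]$, and use only these two strata. Some mixture of the $P^{\otimes n}$ is within total variation distance $1/n$ of $(Q\otimes\mathrm{Unif}[0,1])^{\otimes n}$.*

*Proof.* The law $Q$ is a convex combination of the two stratum laws. Cut $[0,1]$ into $n^3$ equal cells, and assign strata to cells independently with those convex weights. With probability at least $1-1/n$, the $X_i$ lie in different cells. Given such $X_i$, the pairs $(Y_i,A_i)$ are independent with law $Q$. ∎

Below, $c$ and $C$ are positive constants that do not depend on $n$.

## 3 Method

### 3.1 Using the conditional mean

Fix $\beta_*>0$. Negative effects are covered by changing the sign of $A$. Let $G$ be a law with mean zero, variance $\varsigma^2\in(0,\infty)$, and $\int e^{ba}dG<\infty$ for some $b>\beta_*$.

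Let $\epsilon=\epsilon_n$ satisfy $\sqrt n\,\epsilon\to\infty$ and $\epsilon\le1/\log n$. Let $\mathcal Q_n$ be the set of laws satisfying (1), with $X$ uniform on $[0,1]$, such that for all $x$,
$$m_0(x)=0,\qquad |r_0(x)|\le\epsilon,\qquad|\beta_0-\beta_*|\le\epsilon,\qquad \tfrac12\le dF_x/dG\le2 .$$
Thus the conditional mean is known exactly, while the preliminary estimates $\hat r=0$ and $\beta_*$ have error at most $\epsilon$.

Put $p(a)=\operatorname{expit}(\beta_*a)$. Let $g_L$ be $a/p(a)$ clipped to $[-L,L]$, and let $V_L=\int g_L^2\,p\,dG$. The function
$$V_L/L^2=\int\min\{a^2/(pL^2),\,p\}\,dG$$
is positive, continuous, nonincreasing, and at most $L^{-1}\int|a|\,dG$. For large $n$ we can therefore define $L=L_n$ and $\rho_n$ by
$$\frac{V_L}{L^2}=\frac1{n\epsilon^2},\qquad \rho_n=\frac{\epsilon}{L}\int a\,g_L\,dG.\tag{5}$$
Here $L\to\infty$ and $L\le Cn$.

**Theorem 1.** *The minimax rate over $\mathcal Q_n$ is $\rho_n$. Some estimator has $\hat\beta-\beta_0=O_p(\rho_n)$ uniformly over $\mathcal Q_n$, and for large $n$,*
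$$\inf_{\hat\beta}\sup_{P\in\mathcal Q_n}P(|\hat\beta-\beta_0|\ge c\rho_n)\ge1/3 .$$
*Moreover, $\rho_n=O(n^{-1/2})$ if and only if $\int a^2e^{-\beta_*a}dG<\infty$.*

*Proof.* Drop the subscript $L$. Set $u=pg$ and $\Delta=\int|a-u|\,dG$. Where $a\ne u$, we have $|g|=L$ and $a-u$ has the sign of $g$. Hence $\int ag\,dG=V+L\Delta$, and
$$\rho_n=\sqrt{V/n}+\epsilon\Delta.\tag{6}$$

Let $V_\infty=\int a^2/p\,dG\in(0,\infty]$. Then $V\to V_\infty$ and $V\le\int ag\,dG\le V_\infty$. It follows that $\sqrt n\rho_n=V^{-1/2}\int ag\,dG\to V_\infty^{1/2}$, which proves the last claim.

Splitting the integral at $a_L=-(\log L)/(2\beta_*)$ also gives
$$\frac{\rho_n}{\epsilon}=\int\min\Big\{\frac{a^2}{pL},|a|\Big\}dG\le\frac{\varsigma^2(1+\sqrt L)}{L}+\frac1{|a_L|}\int_{a<a_L}a^2dG=o\Big(\frac1{\log L}\Big).\tag{7}$$

*Upper bound.* Define
$$\Psi_n(\beta)=n^{-1}\sum_i\{Y_ie^{-\beta A_i}-(1-Y_i)\}u(A_i).$$
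This function is continuous, and it is nonincreasing because $au(a)\ge0$. Let $\hat\beta$ be any root, or $\beta_*$ if there is none.

By (3) and $m_0=0$, we have $|E\Psi_n(\beta_0)|\le C\epsilon\Delta$. Fix $t>0$ and put $\delta=t\rho_n$, which is $o(\epsilon)$ by (7). For large $n$, $u(a)=a$ on any fixed compact set and $q$ is bounded below. Therefore
$$|E\Psi_n(\beta_0\pm\delta)-E\Psi_n(\beta_0)|=E\Big[qe^{r_0(X)}\int|e^{\mp\delta a}-1|\,|u|\,dF_X\Big]\ge c\delta .$$

At $\beta=\beta_0\pm\delta$, one summand of $\Psi_n$ has second moment at most
$$C\int u^2\{1+e^{(\beta_0-2\beta)a}\}\,dG,\qquad\text{where }|\beta_0-2\beta+\beta_*|\le3\epsilon .$$
For $a\ge-(4/\beta_*)\log L$, the factor in braces is at most $C/p$, since $\epsilon\log L\le C$. For smaller $a$, the integrand is at most $2L^2e^{\beta_*a/2}\le2$. The second moment is thus at most $CV$.

By (6) and Chebyshev's inequality, $\Psi_n(\beta_0-\delta)>0>\Psi_n(\beta_0+\delta)$ with probability at least $1-C/t^2$, for large $t$ and all sufficiently large $n$. On this event $|\hat\beta-\beta_0|\le t\rho_n$.

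*Lower bound.* Let $\tilde a$ be $a$ clipped at $\pm\Lambda$, where $\Lambda=\epsilon/\rho_n\to\infty$. For a small constant $\kappa\in(0,\varsigma^2)$ and $0\le\delta\le\rho_n$, put
$$f(a)=\exp(\kappa\epsilon g/L-\delta\tilde a).$$
Both terms in the exponent are $O(\epsilon)$, and both $ag$ and $a\tilde a$ are nonnegative. So, uniformly in $\delta$,
$$\begin{aligned}\int af\,dG&=\int ae^{-\delta\tilde a}(e^{\kappa\epsilon g/L}-1)\,dG+\int a(e^{-\delta\tilde a}-1)\,dG\\&=\{1+o(1)\}\kappa\rho_n-\{1+o(1)\}\delta\varsigma^2 .\end{aligned}$$
Choose $\delta=\{1+o(1)\}\kappa\rho_n/\varsigma^2$ to make this zero. For small $\kappa$ we then have $|\log f|\le\epsilon/20$. Define
$$e^\alpha=\int f\,dG,\qquad \xi=\frac4\epsilon(e^{-\alpha}f-1),\qquad F^\pm=(1\pm\xi)G,\qquad r^\pm=\alpha+\log(1\pm\epsilon/4).$$
Then $|\xi|\le1/2$, $\int\xi\,dG=\int a\xi\,dG=0$ and $|r^\pm|\le\epsilon$. Both strata $(\beta_*+\delta,r^\pm,F^\pm)$ are therefore allowed in $\mathcal Q_n$.

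The law $Q$ of Proposition 1 is proportional to $e^{y\{\beta_*a+\Xi(a)\}}G(da)$, where $\Xi=\kappa\epsilon g/L+\delta(a-\tilde a)$. With $Q_0=P_{\beta_*,0,G}$,
$$\chi^2(Q,Q_0)\le C\int(e^\Xi-1)^2e^{\beta_*a}dG.$$
We bound this integral in two parts.

- We have $e^{\beta_*a}\le2p$ for $a\le0$ and $|g|\le2a$ for $a>0$. So the region $|a|\le\Lambda$ contributes at most $C\kappa^2\epsilon^2V/L^2=C\kappa^2/n$.
- Elsewhere $|\Xi|\le\epsilon(1+|a|)$, and the measure $e^{\beta_*a}G$ has exponentially decaying tails. The contribution is at most $C\epsilon^2e^{-c\Lambda}$, which is $o(\epsilon^2/L^2)=o(1/n)$ by (7).

For small $\kappa$, the total variation distance between $Q^{\otimes n}$ and $Q_0^{\otimes n}$ is eventually at most $1/4$. The two values of $\beta_0$ differ by $\delta\asymp\rho_n$. Proposition 1 and Le Cam's two-point inequality complete the proof. ∎

**Remark 2.** Let $T$ solve $Te^{\beta_*T}=L$. Suppose the density of $G$ is of order $e^{-\nu\beta_*|a|}$ as $a\to-\infty$, with $0<\nu<1$. Then $V$ and $\int ag\,dG$ are both of order $T^2e^{(1-\nu)\beta_*T}$, and (5) gives
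$$\rho_n\asymp\epsilon\,(n\epsilon^2)^{-\nu/(1+\nu)}\log(n\epsilon^2).$$
If the density is instead of order $|a|^{-\nu-1}$ with $\nu>2$, then $T\asymp\log(n\epsilon^2)$ and
$$\rho_n\asymp\epsilon\,\{\log(n\epsilon^2)\}^{1-\nu}.$$
In the second case, no estimator improves on the preliminary error $\epsilon$ by more than a logarithmic factor.

### 3.2 Using weighted conditional means

We now replace $m_0$ by $k$ weighted means $\bar m_{r_1},\dots,\bar m_{r_k}$ at fixed nodes $r_j$. Suppose that $r_0(X)\in\mathcal R=[r_-,r_+]$ and $\beta_0A\in\mathcal T$, for known nondegenerate closed intervals. The interval $\mathcal R$ is bounded, while $\mathcal T=\mathbb R$ is allowed.

Write $z=e^{\beta a}$ and $v=e^{-r}$, so that $p_r(a)=z/(z+v)$. Let $0\le z_-<z_+\le\infty$ be the endpoints of $e^{\mathcal T}$, and put
$$R(v)=\frac{v+z_-}{1+v/z_+},\qquad \Gamma=\frac{R(e^{-r_-})}{R(e^{-r_+})}>1,\qquad \ell=\Gamma^{-1/2}.$$
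For bounded $\mathcal T$, $R(v)$ is proportional to the risk ratio between the extreme exposures. So $\Gamma$ measures how much that risk ratio can vary across strata. For $\mathcal T=\mathbb R$, we have $\Gamma=e^{r_+-r_-}$.

Let $K$ be the complete elliptic integral of the first kind, and let $\mu(t)=\frac\pi2K(\sqrt{1-t^2})/K(t)$. With $s_+=R(e^{-r_-})^{1/2}$, $\ell'=\sqrt{1-\ell^2}$ and the Jacobi function $\operatorname{dn}$, define
$$s_j=s_+\operatorname{dn}\Big(\frac{2j-1}{2k}K(\ell'),\,\ell'\Big),\qquad B(s)=\prod_{j=1}^k\frac{s_j-s}{s_j+s}.$$

We use the following form of Zolotarev's theorem; see Moussa (2020, Lemma 2 and equation 3.2) and Beckermann and Townsend (2017, equation 3.5). Let $\zeta$ be the maximum of $|B|$ on $[\ell s_+,s_+]$. Then $B$ takes the values $\pm\zeta$ alternately at $k+1$ points of that interval, and $Z=2\zeta/(1+\zeta^2)$ satisfies $\mu(Z)=k\pi^2/\{2\mu(\ell)\}$.

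Our efficiency constant is
$$e_k=1-Z^2 .$$
The bound $\mu(t)\le\log(4/t)$ and the Landen transformation give
$$1-e_k\le16\exp\Big\{-\frac{2\pi^2k}{\log(16\Gamma)}\Big\},\qquad e_1=\frac{4\sqrt\Gamma}{(1+\sqrt\Gamma)^2},\qquad e_{2k}=\frac{4\sqrt{e_k}}{(1+\sqrt{e_k})^2}.$$

| $\Gamma$ | $e_1$ | $e_2$ | $e_4$ |
|---|---|---|---|
| $10$ | 0.730 | 0.994 | above 0.9999 |
| $100$ | 0.331 | 0.927 | 0.9996 |
| $10^4$ | 0.039 | 0.552 | 0.978 |

Define the nodes by $R(v_j)=s_j^2$ and $r_j=-\log v_j$. Since $B(-s)=1/B(s)$, the expression
$$M(v)=\tfrac12\{B(s)+1/B(s)\},\qquad s^2=R(v),$$
is a rational function of $v$. Its only poles on the Riemann sphere are simple poles at the $v_j$. Write $M(v)=c_0+\sum_jc_j/(v-v_j)$ and set
$$\lambda_j(r)=\frac{c_j}{(v-v_j)M(v)} .$$
These functions extend smoothly across the nodes, and they have no other singularities because $|M|\ge1$ for $v>0$.

**Proposition 2.** *For every stratum with $\beta A\in\mathcal T$ and $r\in\mathcal R$,*
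$$\Big\|u_r-\sum_{j=1}^k\lambda_j(r)u_{r_j}\Big\|_r\le Z\|u_r\|_r .$$

*Proof.* Expanding $M(v)-M(-z)$ in partial fractions gives
$$1-\sum_j\lambda_j(r)\frac{z+v}{z+v_j}=\frac{M(-z)}{M(v)}.\tag{8}$$
As $z$ increases from $z_-$ to $z_+$, we have $R(-z)=-t^2$ with $t$ increasing from $0$ to $\infty$. Hence
$$M(-z)=\cos\Big\{2\sum_j\arctan(t/s_j)\Big\}.\tag{9}$$
Also $1/|M(v)|=2|B|/(1+B^2)\le Z$ for $r\in\mathcal R$. So (8) is at most $Z$ in absolute value.

Define a self-adjoint operator $\mathsf T$ on $(H,\langle\cdot,\cdot\rangle_r)$ by $\langle\mathsf Tu,u'\rangle_r=\int uu'\,dF$. Its Rayleigh quotients are averages of $p_r$, so its spectrum lies in $\{z/(z+v):z\in[z_-,z_+]\}$.

Put $\kappa_j=v_j/v$. Since $1/p_{r_j}=\kappa_j/p_r+1-\kappa_j$,
$$\langle u,u'\rangle_{r_j}=\langle\{\kappa_j+(1-\kappa_j)\mathsf T\}u,u'\rangle_r .$$
The right side of (4) does not depend on $r$. It follows that
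$$u_{r_j}=\{\kappa_j+(1-\kappa_j)\mathsf T\}^{-1}u_r .$$
At the spectral value $z/(z+v)$, this inverse equals $(z+v)/(z+v_j)$. The spectral theorem and the bound on (8) give the result. ∎

To construct the estimator, split the sample into a fixed number of folds of equal size. For each fold, do the following on its complement.

1. Obtain preliminary estimates $\breve\beta$ and $\hat r$, for example by the full model refitting of Liu (2020). Clip $\hat r$ to $\mathcal R$.
2. For each $j$, keep each control independently with probability $w_j(A)=\operatorname{expit}(\breve\beta A+r_j)$. Regress $A$ on $X$ among the controls kept, and call the result $\hat m_j$.

The target of the second step is
$$\breve m_j(x)=\int aw_j\,dF_x\Big/\int w_j\,dF_x .$$
A learner that accepts weights can use $w_j$ directly.

Evaluating each observation with the estimates trained outside its fold, solve
$$\frac1n\sum_{i=1}^n\big\{Y_ie^{-\beta A_i-\hat r(X_i)}-(1-Y_i)\big\}\sum_{j=1}^k\lambda_j\{\hat r(X_i)\}\,w_j(A_i)\{A_i-\hat m_j(X_i)\}=0.\tag{10}$$
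Let $\hat\beta$ be the root closest to the first fold's $\breve\beta$. By (3), this equation is doubly robust: it is unbiased at $\beta_0$ if $\hat r=r_0$, or if $\hat m_j=\breve m_j$ for all $j$.

In the next theorem the data law may vary with $n$, and $\|\cdot\|$ is the $L^2(P_X)$ norm.

**Theorem 2.** *In addition to the range conditions above, assume:*

1. *$|\beta_0|\le C$, $|\hat m_j|\le C$ and $I\ge c$.*
2. *Either $E(e^{c|A|}\mid X)\le C$, or both $|\beta_0|\ge c$ and $E(|A|^3\mid X)\le C$.*
3. *In every fold and for every $j$, the errors $|\breve\beta-\beta_0|$, $\|\hat r-r_0\|$ and $\|\hat m_j-\breve m_j\|$ are $o_p(1)$, and $\|\hat r-r_0\|\,\|\hat m_j-\breve m_j\|=o_p(n^{-1/2})$.*

*Then $\sqrt n(\hat\beta-\beta_0)/\sigma\to N(0,1)$ in distribution, where $\sigma^2\le1/(e_kI)$.*

*Proof.* Let $u=\sum_j\lambda_j(r)u_{r_j}$ and $\psi=\psi_u$, evaluated in the true stratum. Put $J=E\psi S$ and $\sigma^2=E\psi^2/J^2$. By (3) and Proposition 2, $E(\psi-S)^2\le Z^2I$. Hence
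$$J\ge(1-Z)I,\qquad E\psi^2\ge(1-Z)^2I,\qquad I-\sigma^{-2}=\min_tE(S-t\psi)^2\le Z^2I .$$
This gives the variance bound.

Regard the summand of (10) as a function $h$ of the numbers $\beta,\breve\beta,\hat r,\hat m_1,\dots,\hat m_k$. Restrict the first two to within $c/20$ of $\beta_0$ and the others to fixed compact intervals. Since $e^{-\beta a}w_j(a)\le Ce^{c|a|/10}$, the function $h$ and its partial derivatives up to order two are bounded by $U=Ce^{c|A|/3}$.

When $|\beta_0|\ge c$, the derivatives of $w_j$ in $\breve\beta$ are bounded, and $e^{-\beta a}$ decays exponentially where $\beta_0a\ge0$. We may then take instead
$$U=C(1+|A|)+CYe^{c|A|/3}\,1\{\beta_0A<0\}.$$
On the event $\beta_0A<0$ we have $P(Y=1\mid A,X)\le Ce^{-c|A|}$. Under either alternative in assumption 2, we thus have an envelope with $E(U^3\mid X)\le C$.

Next, $\breve m_j(X)=E\{(1-Y)Aw_j\mid X\}/E\{(1-Y)w_j\mid X\}$. The denominator is bounded below, because $P(|A|\le C'\mid X)\ge1/2$ for some constant $C'$. So $\breve m_j$ is bounded and Lipschitz in $\breve\beta$, uniformly in $X$.

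Condition on the training data. By the mean value theorem and assumption 3, both $h$ and $\partial_\beta h$ at $\beta=\beta_0$ are within $o_p(1)$ in $L^2$ of their values at the true nuisances. At the true nuisances, $h=\psi$ and $E\partial_\beta h=-E[q\int au\,dF_X]=-J$ by (4). By (3), the conditional mean of $h$ at $\beta_0$ is
$$E\Big[q\,(e^{r_0-\hat r}-1)\sum_j\lambda_j(\hat r)(\breve m_j-\hat m_j)\int w_j\,dF_X\Big]=o_p(n^{-1/2}).$$

Let $\Psi_n$ be the left side of (10). Chebyshev's inequality in each fold gives
$$\sqrt n\,\Psi_n(\beta_0)=n^{-1/2}\sum_i\psi_i+o_p(1),\qquad\Psi_n'(\beta_0)=-J+o_p(1).$$
With probability tending to one, $|\Psi_n''|\le n^{-1}\sum_iU_i\le C$ near $\beta_0$. There is then exactly one root in a fixed neighborhood of $\beta_0$, and it is $\hat\beta$. Taylor expansion gives
$$\sqrt n(\hat\beta-\beta_0)=J^{-1}n^{-1/2}\sum_i\psi_i+o_p(1).$$
Lyapunov's theorem applies because $E|\psi|^3\le C$. ∎

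**Remark 3.** Given the scalar $\breve\beta$, each $\breve m_j(x)$ depends on $F_x$ alone. If $F_x$ depends on $x$ through a sparse index, as in the conditional Gaussian model, then so does every $\breve m_j$, however complicated $r_0$ is. Already with $k=1$, assumption 2 permits the polynomial tails of Remark 2 with $\nu>3$. Learning one weighted mean in place of the ordinary mean then restores the parametric rate.

### 3.3 Efficiency bound

Fix $\beta_*\ne0$. A *$k$-dimensional summary* is a map $\theta$ from laws $F$ with $\beta_*A\in\mathcal T$ to $\mathbb R^k$. We require only that, on the simplex of laws with any given finite support, $\theta$ be locally Lipschitz on a dense open set. It may depend on $\beta_*$, $\mathcal R$ and $\mathcal T$. Moments, quantiles, weighted means and the mean among cases all qualify.

We first construct laws for which no $k$-dimensional subspace improves on Proposition 2.

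**Proposition 3.** *Let $0<\tau<1$ and $\beta=\beta_*$. There are a set $\mathcal A$ of $k+2$ points with $\beta_*\mathcal A\subset\operatorname{int}\mathcal T$, an open ball $\mathcal U$ of laws on $\mathcal A$ with masses bounded away from zero, and points $r^{(0)},\dots,r^{(k)}\in\operatorname{int}\mathcal R$, with the following property. For every $F\in\mathcal U$ and every $k$-dimensional subspace $N\subset H$, some $r=r^{(l)}$ satisfies*
$$\min_{u\in N}\|u_r-u\|_r\ge\tau^3Z\|u_r\|_r .$$

*Proof.* By (9) and the alternation of $B$, we can choose interior points $z_0<\dots<z_k$ and $v^{(0)}<\dots<v^{(k)}$ with
$$M(-z_i)=(-1)^i\tau,\qquad 1/M(v^{(l)})=(-1)^l\tau Z.$$
Put $r^{(l)}=-\log v^{(l)}$. Define $d_0,\dots,d_k$ by
$$\frac{\prod_{j=1}^k(v_j-v)}{\prod_{i=0}^k(z_i+v)}=\sum_{i=0}^k\frac{d_i}{z_i+v}.$$
The sign of $d_i$ is $(-1)^i$, and the sum vanishes at each $v_j$. Multiply (8), evaluated at $(z_i,v^{(l)})$, by $d_i/(z_i+v^{(l)})$, and sum over $i$. This gives
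$$\sum_i\frac{d_i}{z_i+v^{(l)}}=(-1)^l\tau^2Z\sum_i\frac{|d_i|}{z_i+v^{(l)}}.$$

Let $W$ be the matrix with $W_{li}\propto|d_i|/(z_i+v^{(l)})$ and rows summing to one. The last display says that $W\iota=\tau^2Z\iota$, where $\iota_i=(-1)^i$. All minors of $W$ are positive by Cauchy's determinant formula, so $(W^{-1})_{il}$ has sign $(-1)^{i+l}$. Therefore
$$\sum_l|(W^{-1})_{il}|=|(W^{-1}\iota)_i|=1/(\tau^2Z),$$
and so
$$\|W\gamma\|_\infty\ge\tau^2Z\|\gamma\|_\infty\quad\text{for all }\gamma\in\mathbb R^{k+1}.\tag{11}$$

Let $a_i=\beta_*^{-1}\log z_i$, and let $a_*$ be any other point with $\beta_*a_*\in\operatorname{int}\mathcal T$. For small $\eta$, let $F_\eta$ put mass $\eta|d_i|/\{z_i(a_i-a_*)^2\}$ at $a_i$ and the remaining mass at $a_*$.

Use $t_i=u(a_i)/(a_i-a_*)$ as coordinates on $H$. The constraint $\int u\,dF_\eta=0$ makes $u(a_*)=O(\eta|t|)$. Hence, as $\eta\to0$,
$$\eta^{-1}\|u\|_r^2\to\sum_i\frac{|d_i|\,t_i^2}{z_i\,p_r(a_i)},$$
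and the coordinates of $u_r$ tend to $p_r(a_i)$.

Every $N$ has the form $\{\sum_i|d_i|\gamma_it_i/z_i=0\}$ with $\|\gamma\|_\infty=1$. By the formula for the distance to a hyperplane, at $r=r^{(l)}$,
$$\frac{\min_{u\in N}\|u_r-u\|_r^2}{\|u_r\|_r^2}\to\frac{(W\gamma)_l^2}{\sum_iW_{li}\gamma_i^2}\ge(W\gamma)_l^2 .$$
The convergence is uniform in $\gamma$. By (11), the required inequality holds strictly at $F_\eta$ for small $\eta$. By continuity and compactness in $\gamma$, it holds on a ball around $F_\eta$. ∎

Call a function $\psi(Y,A)$ *doubly robust for $\theta$ at $(r,F)$* if it has mean zero under $P_{\beta_*,r',F'}$ whenever $r'=r$ or $\theta(F')=\theta(F)$. Here $r'$ ranges over $\mathcal R$, and $F'$ ranges over laws on $\mathcal A$. The function may otherwise depend on $(r,F)$ in any way, which covers every choice of the weight $\phi$ in (2).

**Theorem 3.** *Let $\theta$ be a $k$-dimensional summary and let $\delta>0$. With $\mathcal U$ from Proposition 3 for $\tau$ close enough to one, the following hold.*

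*(a) At some $(r,F)\in\mathcal R\times\mathcal U$, every nonzero doubly robust function has efficiency $\operatorname{corr}^2(\psi,S)\le e_k+\delta$.*

*(b) There are constants $\bar r\in\operatorname{int}\mathcal R$ and $\bar\theta\in\mathbb R^k$ with the following property. Let $\epsilon_n\to0$ with $\sqrt n\,\epsilon_n\to\infty$. Let $\mathcal P_n$ be the set of laws satisfying (1), with $X$ uniform on $[0,1]$, such that for all $x$,*
$$F_x\in\mathcal U,\qquad |\beta_0-\beta_*|\le\epsilon_n,\qquad|r_0(x)-\bar r|\le\epsilon_n,\qquad|\theta(F_x)-\bar\theta|\le\epsilon_n .$$
*Then, with the infimum taken over all estimators,*
$$\lim_{C\to\infty}\liminf_{n\to\infty}\inf_{\hat\beta}\sup_{P\in\mathcal P_n}E_P\min\{nI(P)(\hat\beta-\beta_0)^2,\,C\}\ge\frac1{e_k}-\delta .$$

*Proof.* Choose $\bar F\in\mathcal U$ near which $\theta$ is Lipschitz. Signed measures on $\mathcal A$ with total mass zero form a space of dimension $k+1$. By the Borsuk–Ulam theorem, every sufficiently small sphere in this space contains a $D$ such that the two laws $F^\pm=\bar F\pm D$ have the same summary. Call this common value $\bar\theta$.

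(a) Take $F=F^+$. Unbiasedness for $r'=r$ and all $F'$ forces $\psi(0,a)+e^{\beta_*a+r}\psi(1,a)=0$ on $\mathcal A$. Thus $\psi=\psi_u$ for some $u$. Unbiasedness for $r'\ne r$ and $F'=F^\pm$ then gives $\int u\,dF^\pm=0$, by (3). These equations define a $k$-dimensional subspace of $H$ that does not depend on $r$. At some $r^{(l)}$, Proposition 3 bounds the squared correlation by $1-\tau^6Z^2$.

(b) Apply Proposition 3 to $\bar F$ and $N=\{u:\int u\,d\bar F=\int u\,dD=0\}$. Let $\bar r$ be the resulting point, and let $\bar I=\bar q\|u_{\bar r}\|_{\bar r}^2$ be the information in the stratum $(\beta_*,\bar r,\bar F)$. There are finitely many candidates for $\bar r$. So we can take the sphere small enough that both strata $(\beta_*,\bar r,F^\pm)$ have information greater than $\tau\bar I$.

For real $\alpha,\omega$ and a signed measure $D'$ of mass zero, consider the two strata
$$\big(\beta_*+t,\ \ \bar r+t(\alpha\pm\omega),\ \ F^\pm+tD'\big).$$
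For $t=O(n^{-1/2})$, every law built from them eventually belongs to $\mathcal P_n$ and has $I(P)\ge\tau\bar I$. The corresponding law in Proposition 1 is
$$Q_t(y,a)\propto e^{y\{(\beta_*+t)a+\bar r+t\alpha\}}\big\{(\bar F+tD')(a)\cosh(ty\omega)+D(a)\sinh(ty\omega)\big\}.$$
This is a smooth family of positive mass functions, with $Q_0=P_{\beta_*,\bar r,\bar F}$.

Let $\xi=dD/d\bar F$. Up to an additive constant, the score at $t=0$ is
$$Y\{A+\alpha+\omega\xi(A)\}+(dD'/d\bar F)(A).$$
Up to a constant, the last term can be any function of $A$. Choose it to make the score $\{Y-p_{\bar r}(A)\}\{A+\alpha+\omega\xi(A)\}$. The Fisher information is then $\bar q\,\|p_{\bar r}\cdot(a+\alpha+\omega\xi)\|_{\bar r}^2$.

Among all functions on $\mathcal A$, the subspace $N$ is the orthogonal complement of $p_{\bar r}$ and $p_{\bar r}\xi$. The minimum of the information over $(\alpha,\omega)$ is therefore $\bar q$ times the squared norm of the projection of $u_{\bar r}$ on $N$. This is at most $(1-\tau^6Z^2)\bar I$. Move $\alpha$, if necessary, so that the information equals that value.

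Apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) to $Q_t\otimes\mathrm{Unif}[0,1]$, with loss $s\mapsto\min(\tau\bar Is^2,C)$. It bounds the limiting local risk from below by the expected loss of a centered normal variable with variance $1/\{(1-\tau^6Z^2)\bar I\}$. Since the loss is bounded, Proposition 1 transfers this bound to $\mathcal P_n$. Letting $C\to\infty$ gives $\tau/(1-\tau^6Z^2)$, which tends to $1/e_k$ as $\tau\to1$. ∎

Both bounds are attained by $\theta=(\bar m_{r_1},\dots,\bar m_{r_k})$. For (a), this is Proposition 2. For (b), let $\epsilon_n=o(n^{-1/4})$ and use $(\breve\beta,\hat r,\hat m)=(\beta_*,\bar r,\bar\theta)$ in (10). Theorem 2 then applies along every sequence of laws in $\mathcal P_n$ and bounds the limiting risk by $1/e_k$.

**Remark 4.** In Theorem 3 the summary is specified before $r_0$ is estimated. If the weights may depend on $\hat r(x)$, one regression can recover the efficient score. Its target, however, then depends on $r_0$ and may be as hard to learn. That is the type of nuisance used by debiased LASSO, and $1-e_k$ is the worst-case price of avoiding it with $k$ features.

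## 4 Conclusion

Replacing the exposure density by its mean preserves double robustness, but it preserves the root-$n$ rate only under an exponential moment condition. One logistically weighted mean removes that condition at nonzero effects. With $k$ such means the guaranteed efficiency is exactly $e_k$, and no other $k$ features guarantee more. Efficiency $1-\delta$ needs at most $\lceil\log(16\Gamma)\log(16/\delta)/(2\pi^2)\rceil$ regressions.

The lower bounds concern what can be deduced from the accuracy of the nuisance estimates. Additional structure, such as smoothness of the entire law $F_x$ in $x$, can permit better estimators. We have also treated inference only when both nuisance estimates are consistent. Calibrating (10) for misspecified high dimensional working models remains open.
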